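# One-Shot Bayesian Agreement Through the Lens of Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much two Bayesian predictors with different features must say in order to agree. Aaronson showed that a conversation of $O(1/(\delta\varepsilon^2))$ bits brings their forecasts within $\varepsilon$ with probability $1-\delta$. We determine the cost when each must commit to a single report before seeing the other's: it is a tower of twos of height $\Theta(1/(\delta\varepsilon^2))$. The lower bound holds for independent features and randomized reports, and it binds each predictor separately. It persists when agreement is required on only one percent of cases. At constant $\delta$, the best lower bound previously available was $\Omega(\log(1/\varepsilon))$ bits. If the reports are instead sealed and only a combined forecast is published, $\tilde\Theta(1/\varepsilon)$ bits are necessary and sufficient to calibrate that forecast with respect to both feature sets.

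## 1 Introduction

Predictions are often made by teams whose members see different things. A physician examines the patient, while a model reads the scan. A basic requirement on such a team is that it reach *agreement*: once the members have communicated, neither should have private grounds to reject the other's forecast. Aumann [2] showed that Bayesians with a common prior cannot agree to disagree. Aaronson [1] showed that approximate agreement takes only a short conversation, however large the feature spaces are.

Many teams hold no conversation. In a double-read screening or a blind review, each member files a report without having seen the other's. Standard methods for combining human and model predictions have the same structure [16]. Aaronson asked how much communication agreement really requires, and proved a lower bound of $\Omega(\log(1/\varepsilon))$ bits. At constant failure probability, we know of no stronger published bound even for simultaneous reports.

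In this work, we settle the simultaneous case. Our analysis treats a report as a reference class: the receiver's forecast is an average over the feature values that could have produced the report. We draw several samples from each reference class. We then build a distribution on which, whatever the reports are, the label probabilities of those samples look freshly random. Specifically, we:

- Prove that one-shot $(\varepsilon,\delta)$-agreement can require *each* member to send a tower of height $\Omega(1/(\delta\varepsilon^2))$ bits (Theorem 3.2). This holds for $2^{-1/\varepsilon}\le\delta\le\delta_1$, where $\delta_1<1$ is any constant.
- Prove that the same height suffices for every prior (Proposition 3.1).
- Prove that sealing the reports removes the tower. A forecast calibrated with respect to both members then costs between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits (Theorem 4.2).

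## 2 Background & Related Work

**Notation & Setting.** The label is $y\in\{0,1\}$. The *human* observes $x$ and the *model* observes $z$. Both take finitely many values, and the joint law of $(x,z,y)$ is a common prior. We write $f(x,z)=\mathbb P(y=1\mid x,z)$. The tower function is $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, with real arguments rounded down. The function $\mathrm{clip}$ projects onto $[-1,1]$.

### 2.1 Agreement and Calibration

Suppose the human issues a report $s$ and the model issues a report $t$. If both are published, three forecasts are available:
$$A=\mathbb E[y\mid x,s,t],\qquad B=\mathbb E[y\mid z,s,t],\qquad C=\mathbb E[y\mid s,t].$$
They belong to the human, the model and the Bayes-optimal combiner.

**Definition 2.1. Agreement [1].** The members $(\varepsilon,\delta)$-agree if $\mathbb P(|A-B|>\varepsilon)\le\delta$.

If the reports are *sealed*, a combiner reads them and publishes only a forecast $p$. The natural requirement is then an approximate form of generalized calibration [18].

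**Definition 2.2. Calibration Error.** For a finite-valued forecast $p$, let $\mathrm{CE}_x(p)=\mathbb E\,\big|\mathbb E[y\mid x,p]-p\big|$. Define $\mathrm{CE}_z(p)$ likewise.

### 2.2 Prior Work

**Agreement protocols.** Aaronson [1] proved the interactive upper bound $O(1/(\delta\varepsilon^2))$. Collina et al. [5] replaced Bayesian rationality with calibration conditions. Frongillo et al. [10] studied when agreement implies accuracy, and Bedaywi et al. [3] compared agreement with optimal communication in decision problems. These agreement protocols all let a speaker react to earlier messages.

**Regular partitions.** Two deterministic reports cut the table $f$ into a grid of blocks. This links our question to Szemerédi's regularity lemma [19], which is itself a form of multicalibration [7, 14]. Gowers [13] proved that the lemma needs tower-many parts. Conlon and Fox [6] treated the dependence on the fraction of irregular pairs, and Fox and Lovász [9] found the exact order of the height in one formulation. These lower bounds do not apply to agreement, which constrains only the row and column averages of a block.

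The closest work is by Garbe and Hladký [11]. They prove a tower lower bound of height $\varepsilon^{-1/3}$ for partitions that equalize these averages. After a polynomial change of parameters, their theorem gives a tower bound for deterministic reports when $\delta$ is polynomially small in $\varepsilon$. Their proof averages over exceptional rows, which adds the exceptional mass to the error. It therefore gives no growing bound at constant $\delta$.

### 2.3 Assumptions on the Reports

**Assumption 2.3. One-Shot Reports.** The report $s$ is a function of $x$ and the human's private coins. The report $t$ is a function of $z$ and the model's private coins. Both functions may depend arbitrarily on the prior. A report has $b$ bits if it takes at most $2^b$ values.

This covers hard labels, sampled labels, confidence scores and explanations. The lower bound of Section 3 also covers coins shared by the two members, since such coins can be fixed at their best value.

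## 3 Public Reports Through the Lens of Calibration

We first show that one-shot agreement is possible at a cost independent of the feature spaces. We then show that this cost cannot be reduced.

### 3.1 A Tower Suffices

A member who cannot react to the other's report can list a reaction to every report the other might send. Each list is itself a new report, so the process must be iterated. The energy increment argument of [19] bounds the number of iterations.

**Proposition 3.1. Upper bound for every prior.** For all $\varepsilon,\delta\in(0,1)$ there are deterministic reports of $\mathrm{tow}(O(1/(\delta\varepsilon^2)))$ bits with
$$\mathbb P\big(|A-C|+|B-C|>\varepsilon\big)\le\delta .$$

*Proof.* Let $\gamma^2=\delta\varepsilon^2/8$ and $n=\lceil 2/(\delta\varepsilon^2)\rceil$, and let $s_0,t_0$ be constant. Let $s_{j+1}$ consist of $s_j$ and the numbers $\lfloor\mathbb E[y\mid x,t_j=\tau]/\gamma\rfloor$ for all values $\tau$ of $t_j$, with $0$ for null events. Define $t_{j+1}$ symmetrically. Let $A_j,B_j,C_j$ be the forecasts for $(s_j,t_j)$, and put $e_j=\mathbb E(C_{j+1}-C_j)^2$.

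The variable $A_j$ is within $\gamma$ of a function of $(s_{j+1},t_j)$. Hence $C'=\mathbb E[A_j\mid s_{j+1},t_j]$ satisfies $\mathbb E(A_j-C')^2\le\gamma^2$, and
$$\mathbb E(A_j-C_j)^2=\mathbb E(A_j-C')^2+\mathbb E(C'-C_j)^2\le\gamma^2+e_j .$$
The same bound holds for $B_j$. Since $\sum_je_j\le1/4$, some $j<n$ has $e_j\le\delta\varepsilon^2/8$. For this $j$ we get $\mathbb E(|A_j-C_j|+|B_j-C_j|)^2\le\delta\varepsilon^2$, and Markov's inequality applies.

If $s_j$ and $t_j$ take at most $M$ values, where $M\ge1+1/\gamma$, then the next reports take at most $M^{M+1}\le2^{2^M}$ values. This gives the stated length. ∎

### 3.2 A Tower Is Necessary

We now present our main result.

**Theorem 3.2. Lower bound for one-shot agreement.** For every $\delta_1\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $2^{-1/\varepsilon}\le\delta\le\delta_1$, there is a prior with $x$ and $z$ independent under which $(\varepsilon,\delta)$-agreement requires each of $s$ and $t$ to have at least
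$$\mathrm{tow}\!\left(\frac{c}{\delta\varepsilon^2}\right)\ \text{bits.}$$

See Appendix B for the proof. Since $|A-B|\le|A-C|+|B-C|$, the same bound applies to making the Bayes-optimal combination acceptable to both members. The quantity that bounds the length of Aaronson's conversation becomes, without interaction, the height of a tower.

**The Hard Prior.** The features are independent coordinates $w_1,w_2,\dots$, held alternately by the two members. Each ranges over an exponentially larger set than the last. Consecutive coordinates are linked by a table $g_j(w_{j-1},w_j)$ that moves $f$ slightly. If one report pins down $w_{j-1}$, the other member's forecast depends on $w_j$. That member does not know in advance which row of the table matters, and so must pin down $w_j$ too.

Exponentially growing layers are due to Gowers [13], and one-sided increments appear in [11]. As in [9], our increments form a random walk, which leaves room for $\varepsilon^{-2}$ layers. As in [6], they are sparse, which gains a factor $1/\delta$.

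**Sampling from a Report.** Nalisnick et al. [18, Theorem 3.2] refute calibration by exhibiting two cells that share the same evidence but differ in label probability. We use a quantitative form of this test, with two independent draws from the features given the report.

The difficulty is cancellation. The layer at which the two draws first differ contributes only order $\varepsilon$. The other layers together contribute a constant, and the reports are chosen with knowledge of every table. The next lemma shows that this knowledge is useless. For tuples $u,v$, write $g[u,v]$ for the array $(g(u_a,v_b))_{a,b}$. The *pattern* of a tuple records which of its entries are equal.

**Lemma 3.3. A fixed table can look fresh to all independent samplers.** Let $\Lambda\ge1000$ and $k\le\Lambda$ be positive integers. Let $\pi$ be a law on an alphabet $\Sigma$ with $|\Sigma|^{k^2}\le\Lambda$, and let $|U|=\Lambda^{13}$ and $|V|=2^{13\Lambda}$. There is a table $g:U\times V\to\Sigma$ with the following property. Suppose that $\mathsf U,\mathsf V$ are independent finite random variables and that:

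1. $u\in U^k$ is a function of $\mathsf U$, $v\in V^k$ is a function of $\mathsf V$, and each entry of $u$ and $v$ is uniformly distributed;
2. $\beta$ is a function of $\mathsf V$, takes at most $2^\Lambda$ values, and determines the pattern of $v$;
3. $\xi$ is a function of $(\mathsf U,\beta)$, takes at most $\Lambda$ values, and determines the pattern of $u$.

Then $(\xi,\beta,g[u,v])$ and $(\xi,\beta,g'[u,v])$ are within $3/\Lambda$ in total variation, where $g'$ is an independent table with i.i.d. entries of law $\pi$.

See Appendix A for the proof. It extends the counting argument for two-source extractors [4] to tuples whose entries may be arbitrarily dependent.

## 4 Sealed Reports Through the Lens of Calibration

We now turn to teams that publish only the combined forecast. A member then has to anticipate only about $1/\varepsilon$ possible announcements, and this number does not grow with the reports. The usual boosting argument for multicalibration [14] already gives a polynomial bound.

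**Proposition 4.1. Deterministic sealed reports.** For every prior there are deterministic reports of $O(\varepsilon^{-3})$ bits and a forecast $p(s,t)$ with $\mathrm{CE}_x(p),\mathrm{CE}_z(p)\le\varepsilon$.

*Proof.* Start with constant reports, and let $p$ be $C$ rounded to the nearest multiple of $1/\lceil1/\varepsilon\rceil$. If $\mathrm{CE}_x(p)>\varepsilon$, append to $s$ the signs $\phi(x,v)\in\{\pm1\}$ of $\mathbb E[y-v\mid x,p=v]$ for all grid points $v$. The new Bayes forecast $C^+$ satisfies
$$\mathbb E[(C^+-C)\phi(x,p)]=\mathbb E[(y-C)\phi(x,p)]>\varepsilon/2 .$$
So $\mathrm{Var}(C)$ grows by more than $\varepsilon^2/4$. Treat the model likewise. Since $\mathrm{Var}(C)\le 1/4$, there are at most $\varepsilon^{-2}$ updates, each of $O(1/\varepsilon)$ bits. ∎

Sampled reports reach the optimal exponent.

**Theorem 4.2. The cost of calibrated combination.** For every prior there are randomized reports of $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits and a randomized combiner with $\mathrm{CE}_x(p),\mathrm{CE}_z(p)\le\varepsilon$. For some prior with independent features, this guarantee requires $s$ to have $\Omega(1/\varepsilon)$ bits.

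See Appendix C for the proof. As Definition 2.2 specifies, calibration here is averaged over the coins used to draw the reports. Proposition 4.1 uses no coins, so it holds given everything a member knows.

## 5 Discussion, Limitations, Future Work

We determined the tower height of one-shot agreement up to a constant factor. The tower arises from two requirements together: the reports are written independently, and each member then reads the other's. Dropping either one makes the cost polynomial, by [1] and by Proposition 4.1 respectively.

**Limitations.** Our bounds are worst-case and assume a known prior. The hard feature spaces are necessarily enormous, since a member can always report all of their features. Theorem 3.2 does not cover $\delta<2^{-1/\varepsilon}$, and the two bounds in Theorem 4.2 differ by a logarithm.

**Future Work.** We do not resolve Aaronson's question for unrestricted interactive protocols. Lemma 3.3 needs the two members' samples to be independent, and a conversation makes them dependent. It would also be interesting to find the right height as $\delta\to1$.

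## A Proof of Lemma 3.3

**Choosing the table.** Put $N=26\Lambda^4$. The law of $g'[u,v]$ depends only on the patterns $P$ of $u$ and $P'$ of $v$. Call it $\pi_{P,P'}$. Call two tuples *disjoint* if they have no entry in common.

Draw $g$ with i.i.d. entries of law $\pi$. Fix pairwise disjoint $u^1,\dots,u^N$ with a common pattern $P$, pairwise disjoint $v^1,\dots,v^N$ with a common pattern $P'$, and a set $F\subseteq\Sigma^{k\times k}$. The $N^2$ arrays $g[u^i,v^l]$ use disjoint cells, so they are i.i.d. with law $\pi_{P,P'}$. By Hoeffding's inequality,
$$\frac1{N^2}\sum_{i,l}\mathbb 1\{g[u^i,v^l]\in F\}\le\pi_{P,P'}(F)+\frac1\Lambda \tag{1}$$
fails with probability at most $\exp(-2N^2/\Lambda^2)=\exp(-52\Lambda^2N)$. The number of choices of the tuples and of $F$ is at most
$$|V|^{2kN}2^\Lambda\le\exp(26\Lambda^2N+\Lambda).$$
So some table satisfies (1) for all choices. Fix it.

**Fixed patterns.** Let $u,v$ be independent random tuples with deterministic patterns and otherwise arbitrary laws. Let $\kappa(u)$ be the probability that two independent copies of $u$ are not disjoint. Draw $N$ independent copies of each tuple. The left side of (1) then has mean $\mathbb P(g[u,v]\in F)$, and (1) holds unless two copies overlap. Hence
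$$d_{\rm TV}\big(g[u,v],g'[u,v]\big)\le\frac1\Lambda+N^2\big(\kappa(u)+\kappa(v)\big). \tag{2}$$

**Conditioning.** The event $\{\beta=\beta_0,\ \xi=\xi_0\}$ is the intersection of an event for $\mathsf V$ with the event $\{\xi(\mathsf U,\beta_0)=\xi_0\}$ for $\mathsf U$. Given this event, $u$ and $v$ are therefore independent with deterministic patterns, and (2) applies. By uniformity of the entries,
$$\mathbb E\,\kappa(v\mid\beta)\le\sum_{b,b'}\sum_{\beta_0}\sum_{w\in V}\mathbb P(v_b=w,\ \beta=\beta_0)\,\mathbb P(v_{b'}=w\mid\beta=\beta_0)\le\frac{k^22^\Lambda}{|V|}.$$
For each $\beta_0$, the same computation with the variable $\xi(\mathsf U,\beta_0)$ bounds the average of $\kappa(u\mid\xi,\beta=\beta_0)$ by $k^2\Lambda/|U|$. Averaging (2) gives a total variation of at most
$$\frac1\Lambda+676\Lambda^{10}\big(\Lambda^{-12}+2^{-12\Lambda}\big)\le\frac3\Lambda.\qquad∎$$

## B Proof of Theorem 3.2

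### B.1 Parameters and Prior

The following quantities depend only on $\delta_1$:
$$q=\Big\lceil\tfrac{30}{(1-\delta_1)^4}\Big\rceil,\qquad \eta=\tfrac1q,\qquad \lambda=\tfrac{\eta^2}{16},\qquad k_0=2+16q^5,$$
$$T_1=(qk_0)^{k_0^2},\qquad T_{j+1}=2^{T_j},\qquad m_j=T_j^{13},\qquad \alpha=\tfrac1{4m_1}.$$
The remaining ones depend on $\varepsilon$ and $\delta$:
$$\rho=\min(8\delta,1-\eta),\qquad \sigma=64q^2\varepsilon,\qquad r=\Big\lfloor\tfrac{\ln\varepsilon}{2\ln\lambda}\Big\rfloor,\qquad n=\Big\lfloor\tfrac1{2^{15}q^7\rho\varepsilon^2}\Big\rfloor,$$
$$L=r+n,\qquad k=k_0+\Big\lceil\tfrac{2q}{\delta\varepsilon^2}\Big\rceil,\qquad Q=m_1+(2q+1)(2\lceil1/\varepsilon\rceil+1).$$
Note that $\delta\le\rho\le8\delta$. For $\varepsilon$ small enough in terms of $\delta_1$, and a suitable $c=c(\delta_1)>0$,
$$r\ge2,\quad n\ge\tfrac c{\delta\varepsilon^2},\quad \sigma q\le\tfrac12,\quad \alpha\lambda^r\ge5q\varepsilon,\quad (kQ)^{k^2L}\le T_r,\quad \tfrac6{T_r}\le\eta\delta. \tag{3}$$
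The fourth inequality holds because $\lambda^r\ge\sqrt\varepsilon$. For the last two, $\delta\ge2^{-1/\varepsilon}$ gives $(kQ)^{k^2L}=2^{2^{O(1/\varepsilon)}}$, whereas $T_r\ge\mathrm{tow}(r)$ with $r=\Omega(\log(1/\varepsilon))$.

Let $w_1,\dots,w_L$ be independent, with $w_j$ uniform on $\{0,\dots,m_j-1\}$. The human *owns* the odd levels, which form $x$. The model owns the even levels, which form $z$. Put $g_1=w_1$. For $j\ge2$, take a table on $(w_{j-1},w_j)$ from Lemma 3.3 with $\Lambda=T_{j-1}$, as follows.

- **Seed levels, $2\le j\le r$.** The tuple length is $k_0$. The law for $g_j$ is uniform on $\{0,\dots,q-1\}$.
- **Walk levels, $r<j\le L$.** The tuple length is $k$. The law for $g_j$ puts mass $1-\rho$ on $0$ and mass $\rho/(2q)$ on each of $\pm1,\dots,\pm q$.
- **Multiplier.** The entries at level $r+1$ are pairs $(g_{r+1},\omega)$ with a product law. The law for $\omega$ is that of a uniform point of $[-1,1]$, rounded to the nearest multiple of $1/\lceil1/\varepsilon\rceil$.

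Every alphabet has at most $Q$ symbols. The hypotheses of the lemma hold by the choice of $T_1$ and by (3). We regard each table as a function of $(x,z)$, and define
$$f=\frac12+f_0+\frac\omega4\,\mathrm{clip}(\sigma S),\qquad f_0=\alpha\sum_{j=1}^r\lambda^{j-1}g_j,\qquad S=\sum_{j=r+1}^Lg_j .$$
Since $0\le f_0\le1/4$, we have $f\in[0,1]$.

Suppose that the reports achieve $(\varepsilon,\delta)$-agreement and that one of them takes at most $\eta m_{L-1}$ values. We derive a contradiction. This proves the theorem, because $\log_2(\eta m_{L-1})\ge T_{L-2}\ge\mathrm{tow}(n)$.

### B.2 Agreement Makes Two Gaps Small

Draw $s$ from its marginal law, and then draw $x_1,\dots,x_k$ i.i.d. from the law of $x$ given $s$. Independently, draw $t$ and $z_1,\dots,z_k$ in the same way. Each sample has the uniform prior as its marginal. We call samples $1$ and $2$ the *probes*, and the rest the *draws*. Define
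$$\Delta_H=\operatorname*{avg}_{3\le b\le k}\big[f(x_1,z_b)-f(x_2,z_b)\big],\qquad \Delta_M=\operatorname*{avg}_{3\le a\le k}\big[f(x_a,z_1)-f(x_a,z_2)\big].$$

Let $A_a$ be the human's forecast at $(x_a,s,t)$, and let $B_b$ be the model's forecast at $(z_b,s,t)$. Each pair $(A_a,B_b)$ has the law of $(A,B)$. Apply Cauchy–Schwarz twice given $(s,t)$, and then Jensen's inequality. This shows that the four events $|A_a-B_b|\le\varepsilon$, for $a,b\in\{1,2\}$, hold together with probability at least $(1-\delta)^4$. When they do, $|A_1-A_2|\le2\varepsilon$ and $|B_1-B_2|\le2\varepsilon$.

Given the reports and probes, $\Delta_H$ and $\Delta_M$ are averages of $k-2$ i.i.d. terms in $[-1,1]$. Since $x$ and $z$ are independent, their means are $A_1-A_2$ and $B_1-B_2$. By Chebyshev's inequality, each deviates from its mean by more than $\varepsilon$ with probability at most $\eta\delta/2$. Therefore
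$$\mathbb P\big(\max(|\Delta_H|,|\Delta_M|)>3\varepsilon\big)\le1-(1-\delta)^4+\eta\delta. \tag{4}$$

### B.3 Replacing the Walk Tables

Let the *record* $R_j$ consist of two things:

- the patterns of the $k$ sampled coordinates at all $L$ levels;
- the $k\times k$ arrays of table values on the pairs $(x_a,z_b)$ at levels $1,\dots,j$.

Fix $j>r$, and apply Lemma 3.3 to the table at level $j$. Take $\mathsf V$ to be the report and samples of the owner of level $j$, and $\mathsf U$ to be those of the other member.

Let $\beta$ list all of the owner's patterns, together with the owner's sampled coordinates below level $j$. We have $\prod_{l\le j-2}T_l\le\Lambda$, and (3) gives $k^{kL}\le\Lambda$ and $k^2\le\log_2\Lambda$. So $\beta$ takes at most $\Lambda^{1+13k}\le2^\Lambda$ values.

Let $\xi$ list all of the other member's patterns, together with the arrays at levels below $j$. It is a function of $(\mathsf U,\beta)$ and takes at most $(kQ)^{k^2L}\le\Lambda$ values.

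The pair $(\xi,\beta)$ determines $R_{j-1}$. So $R_j$ is within $3/T_{j-1}$ of the record obtained by extending $R_{j-1}$ with a fresh table. This extension is a Markov kernel, since it depends only on the recorded patterns. By induction, replacing all walk tables by fresh independent tables $g'_j,\omega'$ changes the law of $R_L$ by at most $\sum_{j>r}3/T_{j-1}\le6/T_r\le\eta\delta$.

Let $S',\Delta'_H,\Delta'_M$ be computed from the same samples and seed tables, but with the fresh walk tables. The gaps are functions of the record, so (4) gives
$$\mathbb P\big(\max(|\Delta'_H|,|\Delta'_M|)>3\varepsilon\big)\le1-(1-\delta)^4+2\eta\delta. \tag{5}$$
It remains to bound the left side from below.

### B.4 The First Split

Let $J$ be the first level at which the two probes of that level's owner differ. We discard three events.

1. *There is no such level.* The member with the short report owns a level $j\ge L-1$. By the collision computation of Appendix A, that member's probes coincide there with probability at most $\eta m_{L-1}/m_j\le\eta$.

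2. *Some member's probes share a prefix whose probability, given that member's report, is below $2\eta$.* Here a prefix is the list of the member's coordinates below some level. Given the report and the first probe, take the shortest prefix of that probe with probability below $2\eta$, if there is one. The second probe shares it with probability below $2\eta$. The total over both members is at most $4\eta$.

From now on we write the formulas for the case in which the model owns level $J$. The other case is identical with the roles exchanged. Call a draw $x_a$ a *twin* if it agrees with $x_1$ at all levels below $J$. Let $k'=k_0$ if $J\le r$, and $k'=k$ otherwise.

3. *Events 1 and 2 fail, but fewer than an $\eta$ fraction of $x_3,\dots,x_{k'}$ are twins.* The probes $x_1,x_2$ agree below $J$. So, given the reports and probes, each draw is independently a twin with probability at least $2\eta$. By Chebyshev's inequality, this event has probability at most $1/(4\eta^2(k_0-2))\le\eta$.

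We have discarded probability at most $6\eta$. Now group the terms of the owner's gap by the cell $e=(w_r,w_{r+1})$ at which $\omega'$ is read:
$$\Delta'_M=\hat D+\sum_ec_e\,\omega'(e), \tag{6}$$
where $\hat D=\operatorname{avg}_{3\le a\le k}[f_0(x_a,z_1)-f_0(x_a,z_2)]$ and
$$c_e=\frac14\operatorname*{avg}_{3\le a\le k}\Big[\mathbb 1\{(x_a,z_1)\in e\}\,\mathrm{clip}(\sigma S'(x_a,z_1))-\mathbb 1\{(x_a,z_2)\in e\}\,\mathrm{clip}(\sigma S'(x_a,z_2))\Big].$$
The next two steps bound $|\hat D|$ or one of the $|c_e|$ from below.

### B.5 A Split at a Seed Level

Suppose $J\le r$. For $j\le r$, let $d_j$ be the mean of $g_j(x,z_1)-g_j(x,z_2)$ when $x$ is drawn given $s$. Let $\hat d_j$ be the average of the same quantity over $x_3,\dots,x_{k_0}$. Then $d_j=0$ for $j<J$, and $|d_j|\le q$ for $j\ge2$. If $J=1$, then $|d_1|\ge1$.

For $2\le j\le r$, let $E_j$ be the event that $J=j$ and at least an $\eta$ fraction of $x_3,\dots,x_{k_0}$ agree with $x_1$ at level $j-1$. Apply Lemma 3.3 to $g_j$ and the first $k_0$ samples of each member. Let each of $\xi,\beta$ record the relevant pattern and whether that member's probes agree below level $j$. Each takes at most $2k_0^{k_0}\le T_1$ values, and together they determine $E_j$.

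On $E_j$, the entry $g_j(x_1,z_1)$ has coefficient at least $\eta$ in $\hat d_j$. Given the other entries, at most one of its $q$ values makes $|\hat d_j|<\eta/2$. For a fresh table this has probability at most $\eta$. Hence, for the actual tables,
$$\sum_{j=2}^r\mathbb P\big(E_j,\ |\hat d_j|<\eta/2\big)\le\sum_{j=2}^r\Big(\eta\,\mathbb P(E_j)+\frac3{T_{j-1}}\Big)\le2\eta .$$
Given reports and probes with $2\le J\le r$, Chebyshev's inequality bounds the probability of $|\hat d_J-d_J|>\eta/4$ by $16q^4/(k_0-2)=\eta$. Outside these events, $|d_J|\ge\eta/4$.

The mean of $\hat D$ given the reports and probes is $D=\alpha\sum_{j\le r}\lambda^{j-1}d_j$. It then satisfies
$$|D|\ge\alpha\lambda^{J-1}\big(\eta/4-2\lambda q\big)=\alpha\lambda^{J-1}\eta/8\ge\alpha\lambda^r\ge5q\varepsilon .$$
Also $|\hat D-D|\le\varepsilon$ except with probability $\eta$. So, after discarding a further $4\eta$, the case $J\le r$ implies
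$$\mathcal G_1=\{J\le r,\ |\hat D|\ge4q\varepsilon\}.$$

### B.6 A Split at a Walk Level

Suppose $J>r$, and condition on all reports and samples. Call a twin $x_a$ *unclipped* if
$$\Big|\sigma\sum_{j>r,\ j\ne J}g'_j(x_a,z_1)\Big|\le\frac12 .$$
This quantity is centered, with variance at most $\sigma^2n\rho q^2\le\eta/8$. So each twin fails the condition with probability at most $\eta/2$. By Markov's inequality, more than half of the twins fail with probability at most $\eta$. After discarding this event, the case $J>r$ implies
$$\mathcal G_2=\{r<J\le L,\ \text{at least an }\eta/2\text{ fraction of the draws are unclipped twins}\}.$$
Altogether, $\mathbb P(\mathcal G_1\cup\mathcal G_2)\ge1-11\eta$.

Given the samples, $\mathcal G_2$ does not depend on $g'_J$ or $\omega'$. Let $\zeta=g'_J(x_1,z_1)$, and condition also on every other entry of the tables $g'_j$. Let $e$ be the cell of $(x_1,z_1)$. On $\mathcal G_2$, view $c_e$ as a function of $\zeta$.

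- The terms involving $z_2$ do not depend on $\zeta$, because $z_1$ and $z_2$ differ at level $J$.
- Every term involving $z_1$ is nondecreasing in $\zeta$.
- Every twin has $(x_a,z_1)\in e$, because the human's level in $\{r,r+1\}$ lies below $J$.
- For an unclipped twin, $\mathrm{clip}(\sigma S'(x_a,z_1))$ has slope $\sigma$ throughout $\zeta\in[-q,q]$, because $\sigma q\le1/2$.

Thus each unit increase of $\zeta$ raises $c_e$ by at least $\sigma\eta/8=8q\varepsilon$. At most one value of $\zeta$ gives $|c_e|<4q\varepsilon$. The largest atom of $\zeta$ is $1-\rho$, since $1-\rho\ge\eta$. Hence, given $\mathcal G_2$, we have $|c_e|\ge4q\varepsilon$ with probability at least $\rho$.

### B.7 Conclusion

Condition on everything except $\omega'$, which fixes $\hat D$ and all the $c_e$ in (6). Realize each $\omega'(e)$ as the rounding of an independent uniform $\tilde\omega_e\in[-1,1]$, and put $Z=\sum_ec_e\tilde\omega_e$. Since $\sum_e|c_e|\le1/2$, the event $|\Delta'_M|\le3\varepsilon$ implies $|\hat D+Z|\le4\varepsilon$. We bound the probability of the latter in two cases.

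- *Some $|c_e|\ge4q\varepsilon$.* Then $Z$ has density at most $1/(8q\varepsilon)$, so the probability is at most $\eta$.
- *$|\hat D|\ge4q\varepsilon$.* A sum of independent symmetric unimodal variables is symmetric unimodal [20]. So $Z$ is either zero or has a symmetric density that is nonincreasing on $(0,\infty)$. The probability is at most $4\varepsilon/(|\hat D|+4\varepsilon)\le\eta$.

The left side of (5) is therefore at least $\rho(1-\eta)(1-11\eta)\ge\rho(1-12\eta)$. Since $\delta\le\rho$, we obtain
$$\rho(1-14\eta)\le1-(1-\delta)^4 .$$
If $\rho=8\delta$, the left side exceeds $4\delta$ because $\eta\le1/30$, while the right side is at most $4\delta$. If $\rho=1-\eta$, the left side is at least $1-15\eta>1-(1-\delta_1)^4$, which again exceeds the right side. Both cases are contradictions. ∎

## C Proof of Theorem 4.2

**Upper bound.** We use Foster's two-point rule [8], applied to a sum of tests as in [12]. We combine it with a fixed point over randomized roundings, as in [15].

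Let $\gamma=1/\lceil4/\varepsilon\rceil$ and $\Gamma=\{0,\gamma,\dots,1\}$. Consider test functions $\phi_H(x,v),\phi_M(z,v)\in[-1,1]$ for $v\in\Gamma$. The human's report $s$ rounds each entry of $\phi_H(x,\cdot)$, independently and without bias, to an adjacent multiple of $\gamma$. The model forms $t$ likewise. Each report has $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits.

The combiner forms $\psi=s+t$ and uses the following fixed rule.

- If $\psi(0)\le0$, it outputs $p=0$.
- Otherwise, if $\psi(1)\ge0$, it outputs $p=1$.
- Otherwise, it takes the first $v$ with $\psi(v)>0\ge\psi(v+\gamma)$. It draws $p\in\{v,v+\gamma\}$ so that $\psi(p)$ has mean zero.

In the first two cases, $(y-p)\psi(p)\le0$. In the third, the mean of $(y-p)\psi(p)$ given $(s,t,y)$ equals that of $(v-p)\psi(p)$, which is at most $2\gamma$. Rounding changes each test by at most $\gamma$. So for every $\phi=(\phi_H,\phi_M)$,
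$$\mathbb E\big[(y-p)(\phi_H(x,p)+\phi_M(z,p))\big]\le4\gamma. \tag{7}$$

Let $h_H(x_0,v)=\mathbb E[(y-v)\mathbb 1\{x=x_0,\ p=v\}]$, and define $h_M$ likewise. The vector $h=(h_H,h_M)$ is continuous in $\phi$, because the rounding probabilities are. By Brouwer's theorem, the map $\phi\mapsto\mathrm{clip}(\phi+h)$ has a fixed point. At that point $\phi=\operatorname{sign}h$ wherever $h\ne0$. The left side of (7) then equals
$$\sum|h_H|+\sum|h_M|=\mathrm{CE}_x(p)+\mathrm{CE}_z(p),$$
which is therefore at most $4\gamma\le\varepsilon$.

**Lower bound.** We reduce from the index problem [17]. Assume $\varepsilon\le1/208$, and let $G=\lfloor1/(208\varepsilon)\rfloor$. Take $x$ uniform on $\{\pm1\}^G$ and, independently, $z$ uniform on $\{1,\dots,G\}$. Put
$$v_i=\frac{i-1/2}{G},\qquad f(x,z)=v_z+\frac{x_z}{4G}.$$
Suppose both calibration errors are at most $\varepsilon$. Let $\hat z$ be the index for which $v_{\hat z}$ is nearest to $p$, and let $\hat f=f(x,\hat z)$.

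If $\hat z\ne z$, then $|p-v_z|\ge|v_z-v_{\hat z}|/2\ge1/(2G)$. Also $\mathbb E[y\mid z,p]$ lies within $1/(4G)$ of $v_z$. In that case
$$|f-\hat f|\le|v_z-v_{\hat z}|+\tfrac1{2G}\le3|p-v_z|\le6\,\big|p-\mathbb E[y\mid z,p]\big| .$$
Hence $\mathbb E|f-\hat f|\le6\varepsilon$. Since $\hat f$ is a function of $(x,p)$, we get $\mathbb E|p-\hat f|\le\mathrm{CE}_x(p)+\mathbb E|f-\hat f|\le7\varepsilon$. It follows that $\mathbb E|p-f|\le13\varepsilon$.

By Markov's inequality, $\operatorname{sign}(p-v_z)=x_z$ except with probability $52G\varepsilon\le1/4$. Given $z=i$, this guess depends only on $s$ and on coins independent of $(x,s)$. Let $H$ be the binary entropy function. If $s$ has $b$ bits, then independence of the $x_i$, Fano's inequality and concavity of $H$ give
$$b\ge I(x;s)\ge\sum_{i=1}^GI(x_i;s)\ge G\big(1-H(1/4)\big)=\Omega(1/\varepsilon).\qquad∎$$
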